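\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\by{\mathbf y}
\def\be{\mathbf e}\def\bg{\mathbf g}\def\bff{\mathbf f}\def\bn{\mathbf n}
\def\bt{\mathbf t}\def\bo{\mathbf 0}
\def\V{\mathbf V}\def\Q{\mathbf Q}\def\X{\mathbf X}\def\HH{\mathbf H}
\def\bphi{\bm\phi}\def\bxi{\bm\xi}\def\bzeta{\bm\zeta}
\def\cT{\mathcal T}\def\cD{\mathcal D}\def\R{\mathbb R}
\def\dv{\nabla\!\cdot}

\begin{document}
\title[Stokes Dirichlet boundary control on stretched meshes]
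{Sharp aspect ratio dependence of a two level finite element method
for Stokes Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gudi and Sau proved optimal order error estimates, on shape-regular meshes,
for a two level $\mathbf P_1$--$P_0$ discretization of a box constrained
Stokes Dirichlet boundary control problem in the energy space. We determine
how much of this survives under the maximum angle condition. For
$H^2$-regular problems, mesh size $h$ and aspect ratio $\sigma\le h^{-2}$, the
energy error of the control is $O(h\sigma^{1/2})$, the energy error of the
velocity is $O(h\sigma)$, and the $L^2$ error of the pressure is
$O(h\sigma^{3/2})$. For small $h$ and large $\sigma$, all three bounds are
attained on the unit square, with angles below $5\pi/6$ and mesh dependent
targets that are bounded in $L^2$. We also give one fixed polynomial target
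whose optimal control, velocity and pressure vanish, while on such meshes with
$\sigma\simeq h^{-2}$ the discrete optimal velocity and pressure grow at least
like $h^{-1/2}$ and $h^{-3/2}$ in these norms. On the same meshes, the element
approximates the velocity of the uncontrolled Stokes problem with first order.
\end{abstract}
\maketitle

\section{Introduction}
The subject of this article is the control problem
\begin{equation}\label{eq:J}
\min\ \tfrac12\|\bu-\bu_d\|_{0,\Omega}^2+\tfrac\rho2\|\nabla\by\|_{0,\Omega}^2
\end{equation}
subject to
\begin{equation}\label{eq:stokes}
\begin{gathered}
-\Delta\bu+\nabla p=\bff,\qquad \dv\bu=0\quad\text{in }\Omega\subset\R^2,\\
\bu=\by\ \text{ on }\Gamma_C,\qquad \bu=\bo\ \text{ on }\Gamma_D,\qquad
\partial_{\bn}\bu-p\bn=\bo\ \text{ on }\Gamma_N,
\end{gathered}
\end{equation}
and to the constraints $\by_a\le\by\le\by_b$ on $\Gamma_C$.

For the Poisson equation, Dirichlet controls in the energy space were analysed
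by Of, Phan and Steinbach \cite{OPS}, with sharp rates due to Winkler \cite{W}.
The penalty in \eqref{eq:J} goes back to Chowdhury, Gudi and Nandakumaran
\cite{CGN}. Gong, Mateos, Singler and Zhang \cite{GMSZ} treated Stokes flow with
controls of zero flux. Problem \eqref{eq:J}--\eqref{eq:stokes} is that of Gudi
and Sau \cite{GS}. They take a piecewise constant pressure on a coarse mesh, and
a piecewise linear velocity and control on its uniform refinement. With an
argument of Drouet and Hild \cite{DH}, they obtain the order $\frac12+\delta$
for solutions in $H^{3/2+\delta}$, $0<\delta\le\frac12$.

This is the order of best approximation. We therefore ask how far the
hypothesis of shape regularity can be relaxed. The model geometry of \cite{GS}
is a channel, where elements stretched along the walls are natural. For linear
interpolation it is enough that all angles stay away from $\pi$ \cite{BA}. The
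same holds for the Crouzeix--Raviart Stokes element \cite{AD}.

For conforming Stokes pairs, earlier work concentrates on the inf-sup constant.
Apel and Nicaise \cite{AN} proved uniform stability of $\mathbf P_2$--$P_0$ and
related pairs on a class of anisotropic meshes assembled from patches.
Ainsworth and Coggins \cite{AC} showed that on quadrilateral corner patches the
constant decays like the inverse square root of the aspect ratio. The cause is a
small cell surrounded by thin ones. Related results are in \cite{ABW,BW,KNS}.
A small inf-sup constant does not by itself imply a large error. Indeed, with
flux preserving boundary data, the two level element approximates
$H^2$ Stokes velocities with first order under the maximum angle condition alone
(Lemma \ref{lem:stokes}).

We show that the control problem behaves differently. Let $\sigma$ be the aspect
ratio and $\eta=\min\{1,h\sigma^{1/2}\}$. Under the maximum angle condition and
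$H^2$ regularity, Theorem \ref{thm:upper} gives
\begin{equation}\label{eq:three}
\|\nabla(\by-\by_h)\|_{0,\Omega}\le C\eta,\quad
\|\nabla(\bu-\bu_h)\|_{0,\Omega}\le C\eta\sigma^{1/2},\quad
\|p-p_H\|_{0,\Omega}\le C\eta\sigma .
\end{equation}
Our main result is the lower bound in Theorem \ref{thm:lower}, for the unit
square and meshes with angles below $5\pi/6$. It has two consequences.
\begin{itemize}
\item For small $h$ and large $\sigma$, each bound in \eqref{eq:three} is the
exact order of the worst case error (Corollary \ref{cor:sharp}).
\item For one fixed polynomial target, the discrete optimal velocities are
unbounded in $H^1$ and the discrete optimal pressures are unbounded in $L^2$
(Corollary \ref{cor:blow}).
\end{itemize}
The meshes are uniform stretched meshes with one extra vertex in each triangle
on $\Gamma_C$. This places a row of small cells, of the kind identified in
\cite{AC}, along the control boundary. We prove that an oscillating control
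acting on these cells drives a spurious flow about $\sigma$ times larger than
itself, and that the minimizer makes use of this flow. The upper bounds rest on
the inf-sup estimate $\beta\ge c\sigma^{-1/2}$, which we prove without any patch
structure. We do not know of earlier lower bounds of this kind for a control
problem.

Sections \ref{sec:cont} and \ref{sec:disc} set up the continuous and discrete
problems. Section \ref{sec:err} contains the upper bounds, and Section
\ref{sec:ex} the examples and lower bounds.

\section{Continuous Control Problem}\label{sec:cont}
\subsection{Notations}
Let $\Omega$ be a convex polygon. Its boundary is divided into a segment
$\Gamma_C$ and two finite unions of segments $\Gamma_D$, $\Gamma_N$, all of
positive length. Sobolev norms and Sobolev--Slobodeckij seminorms on $G$ are
written $\|\cdot\|_{s,G}$ and $|\cdot|_{s,G}$. The norm and inner product of
$L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We fix $\rho>0$ and constant
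vectors $\by_a\le\bo\le\by_b$, and put
\begin{gather*}
\V=\{\bv\in\HH^1(\Omega):\bv=\bo\text{ on }\Gamma_D\cup\Gamma_C\},\qquad
\Q=\{\bw\in\HH^1(\Omega):\bw=\bo\text{ on }\Gamma_D\cup\Gamma_N\},\\
\Q_{ad}=\{\bw\in\Q:\by_a\le\bw\le\by_b\text{ on }\Gamma_C\},\quad
a(\bv,\bw)=(\nabla\bv,\nabla\bw),\quad b(\bv,q)=-(q,\dv\bv).
\end{gather*}
The constants $C,c>0$, and those implied by $O(\cdot)$ and $\simeq$, may depend
on the geometry, on $\rho,\by_a,\by_b$ and on the angle bound $\theta$ below.
They do not otherwise depend on the mesh or the data.

\subsection{The model problem}
Let $\bff,\bu_d\in\mathbf L^2(\Omega)$. The state of $\bw\in\Q$ is the pair
$(\bu(\bw),p(\bw))\in(\bw+\V)\times L^2(\Omega)$ with
\begin{equation}\label{eq:state}
a(\bu(\bw),\bv)+b(\bv,p(\bw))=(\bff,\bv),\quad b(\bu(\bw),q)=0
\qquad\forall(\bv,q)\in\V\times L^2(\Omega).
\end{equation}
We write $S\bw$ for the velocity when $\bff=\bo$. The optimal control $\by$ is
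the unique minimizer over $\Q_{ad}$ of
$j(\bw)=\frac12\|\bu(\bw)-\bu_d\|^2+\frac\rho2\|\nabla\bw\|^2$, and $(\bu,p)$
is its state. It is characterized by
\begin{equation}\label{eq:VI}
j'(\by)(\bw-\by)\ge0\quad\forall\bw\in\Q_{ad},\qquad\text{where}\quad
j'(\by)\bw=\rho\,a(\by,\bw)+(\bu-\bu_d,S\bw).
\end{equation}
For $\bg\in\mathbf L^2(\Omega)$ let $(\bphi^\bg,r^\bg)\in\V\times L^2(\Omega)$
solve
\begin{equation}\label{eq:adj}
a(\bv,\bphi^\bg)-b(\bv,r^\bg)=(\bg,\bv),\quad b(\bphi^\bg,q)=0
\qquad\forall(\bv,q)\in\V\times L^2(\Omega).
\end{equation}
The adjoint state $(\bphi,r)$ corresponds to $\bg=\bu-\bu_d$. Testing
\eqref{eq:adj} with $S\bw-\bw$ gives
\begin{equation}\label{eq:dual}
(\bg,S\bw)=(\bg,\bw)-a(\bw,\bphi^\bg)+b(\bw,r^\bg)\qquad\forall\bw\in\Q.
\end{equation}

\begin{remark}[\bf Regularity of the adjoint problem]
From Section \ref{sec:err} on we assume
\begin{equation}\label{eq:R}
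\|\bphi^\bg\|_{2,\Omega}+\|r^\bg\|_{1,\Omega}\le C\|\bg\|
\qquad\forall\bg\in\mathbf L^2(\Omega).
\end{equation}
This holds in the model geometry of \cite{GS},
\begin{equation}\label{eq:square}
\Omega=(0,1)^2,\quad\Gamma_C=\{0\}\times(0,1),\quad
\Gamma_N=\{1\}\times(0,1),\quad\Gamma_D=(0,1)\times\{0,1\}.
\end{equation}
See \cite{KO} for convex Dirichlet corners, and \cite[Theorem A.1]{BK} for right
angles between a wall and an outlet.
\end{remark}

\section{Discrete Control Problem}\label{sec:disc}
Let $\cT_H$ be a conforming triangulation that resolves the boundary partition.
Joining the edge midpoints gives $\cT_h$, whose largest element diameter is $h$.
For $K\in\cT_H$, let $h_K$ be its diameter and $e_K$ a shortest edge. We call
the vertex opposite to $e_K$ the \emph{tip} of $K$. Our only assumptions are
\begin{equation}\label{eq:mesh}
\text{all angles are at most }\theta<\pi,\qquad
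\sigma_K:=h_K/|e_K|\le\sigma\quad\forall K\in\cT_H.
\end{equation}
The angles at the ends of $e_K$ then lie in $[(\pi-\theta)/2,\theta]$. The two
edges at the tip have length at least $h_K/2$, and $|K|\simeq h_K|e_K|$.

Let $\X_h$ consist of the continuous piecewise linear vector fields on $\cT_h$,
and $M_H$ of the piecewise constants on $\cT_H$. Put $\V_h=\X_h\cap\V$,
$\Q_h=\X_h\cap\Q$ and $\Q^h_{ad}=\X_h\cap\Q_{ad}$. A field $\bv$ is
\emph{discretely solenoidal} if $b(\bv,q)=0$ for all $q\in M_H$. The Lagrange
interpolation onto $\X_h$ satisfies \cite{BA}
\begin{equation}\label{eq:lag}
\|\nabla(\bv-\mathcal J_h\bv)\|\le Ch|\bv|_{2,\Omega}.
\end{equation}
Let $m_E\bv$ denote the mean of $\bv$ on an edge $E$. For continuous
$\bv\in\HH^1(\Omega)$, let $\Pi\bv\in\X_h$ have the same values as $\bv$ at the
vertices of $\cT_H$ and the same means on its edges. Then $\bv-\Pi\bv$ is
discretely solenoidal, and $\Pi$ preserves homogeneous boundary conditions.

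\begin{lemma}\label{lem:Pi}
Let $K\in\cT_H$ have tip $z_0$ and $e=e_K=[z_1,z_2]$. Then
\begin{gather}
\|\nabla\Pi\bv\|_{0,K}^2\le C\Big(\|\nabla\bv\|_{0,K}^2
+\sigma_K\sum_{i=1}^2|\bv(z_i)-m_e\bv|^2
+\sigma_K^{-1}|\bv(z_0)-m_e\bv|^2\Big),\label{eq:Pi1}\\
\|\nabla(\bv-\Pi\bv)\|_{0,K}\le Ch_K|\bv|_{2,K}
\qquad\text{if }\bv\in\HH^2(K).\label{eq:Pi2}
\end{gather}
\end{lemma}
\begin{proof}
Map the unit triangle $\hat K$ onto $K$ by
$\hat x\mapsto z_1+\hat x_1(z_0-z_1)+\hat x_2(z_2-z_1)$. Then
\[
\|\nabla\bv\|_{0,K}^2\simeq\sigma_K^{-1}\|\partial_1\hat\bv\|_{0,\hat K}^2
+\sigma_K\|\partial_2\hat\bv\|_{0,\hat K}^2 .
\]
For $\bw\in\X_h$ we claim that
\begin{align*}
\|\partial_2\hat\bw\|_{0,\hat K}&\le
C\Big(\Big|\int_{\hat K}\partial_2\hat\bw\Big|+\sum_{i=1}^2|\bw(z_i)-m_e\bw|\Big),\\
\|\partial_1\hat\bw\|_{0,\hat K}&\le
C\Big(\Big|\int_{\hat K}\nabla\hat\bw\Big|+\sum_{i=0}^2|\bw(z_i)-m_e\bw|\Big).
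\end{align*}
The space is finite dimensional, so it suffices to compare kernels. If the first
right hand side vanishes, $\bw$ is constant on $e$ and has equal means on the
other two edges. It then has equal values at their midpoints, so
$\partial_2\hat\bw=\bo$. If the second vanishes, all vertex values and edge means
agree, so $\bw$ is constant. Taking $\bw=\Pi\bv$, for which
$\int_{\hat K}\nabla\hat\bw=\int_{\hat K}\nabla\hat\bv$, we get \eqref{eq:Pi1}.

For \eqref{eq:Pi2}, subtract an affine field so that $\nabla\bv$ has mean zero.
Put $G=h_K|K|^{-1/2}|\bv|_{2,K}$. The Poincar\'e and trace inequalities on
$\hat K$ bound the root mean square of $\nabla\bv$ by $CG$, both on $K$ and on
each edge. Hence $|\bv(z_i)-m_e\bv|\le C|e|G$ for $i=1,2$, and
$|\bv(z_0)-m_e\bv|\le Ch_KG$. Now apply \eqref{eq:Pi1}.
\end{proof}

\begin{proposition}[\bf Inf-sup estimate]\label{prop:infsup}
Under \eqref{eq:mesh},
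\begin{equation}\label{eq:infsup}
\sup_{\bo\ne\bv_h\in\V_h}\frac{b(\bv_h,q_H)}{\|\nabla\bv_h\|}
\ge c\,\sigma^{-1/2}\|q_H\|\qquad\forall q_H\in M_H.
\end{equation}
\end{proposition}
\begin{proof}
Let $c_0=\cos(\theta/2)$. In each triangle, the distance from a vertex to the
opposite edge is at least $c_0$ times the length of the shorter adjacent edge.
For $K\in\cT_H$ and an endpoint $z$ of $e_K$, put
$\Sigma_{K,z}=K\cap B(z,c_0|e_K|)$. For each vertex $z$, put
$\Sigma_z=\Omega\cap B(z,R_z)$, where $R_z$ is $c_0$ times the length of the
shortest edge at $z$. Each of these sets $\Sigma$ is a disc, or a convex sector
whose opening is bounded below. Denote its centre by $z_\Sigma$ and its radius by
$R_\Sigma$. Since $\Sigma_z$ is covered by the triangles at $z$, almost every
point lies in at most five of the sets.

Lemma \ref{lem:div} below provides a continuous $\bv\in\V$ with
$\|\dv\bv-q_H\|\le\frac12\|q_H\|$ and
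\begin{equation}\label{eq:good}
\|\nabla\bv\|^2+\sum_\Sigma R_\Sigma^{-2}\|\bv-\bv(z_\Sigma)\|_{0,\Sigma}^2
\le C\|q_H\|^2.
\end{equation}
As $b(-\Pi\bv,q_H)\ge\frac12\|q_H\|^2$, it remains to prove
$\|\nabla\Pi\bv\|^2\le C\sigma\|q_H\|^2$. We bound the terms in \eqref{eq:Pi1}.

For $i=1,2$, the set $K\cap B(z_i,|e|)$ is convex, contains $\Sigma_{K,z_i}$,
and has $e$ in its boundary. The scaled trace and Poincar\'e inequalities on it
give
\begin{equation}\label{eq:base}
|\bv(z_i)-m_e\bv|^2\le C\big(\|\nabla\bv\|_{0,K}^2
+|e|^{-2}\|\bv-\bv(z_i)\|^2_{0,\Sigma_{K,z_i}}\big).
\end{equation}

Next let $z=z_0$. Every angle is at least $c/\sigma$, so at most $C\sigma$
triangles meet at $z$. The ratio of the two edges at $z$ is at most $2$ in the
triangles with tip $z$. It is at most $\sigma$ in the others, and there are at
most $C$ of those. Hence $\log(2h_K/R_z)\le C\sigma$. In polar coordinates
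$(s,\vartheta)$ about $z$, write $e=\{s=R(\vartheta)\}$. For $R_z/2<s<R_z$,
\[
|\bv(R(\vartheta),\vartheta)-\bv(z)|^2\le
2\log\frac{2h_K}{R_z}\int_0^{R(\vartheta)}|\nabla\bv|^2s'\,ds'
+2|\bv(s,\vartheta)-\bv(z)|^2 .
\]
Average over $s$ and integrate over $\vartheta$. The height of $K$ over $e$ is
at least $ch_K$, so arc length on $e$ is at most $Ch_K\,d\vartheta$. Therefore
\begin{equation}\label{eq:tip}
\sigma_K^{-1}|\bv(z)-m_e\bv|^2\le\frac1{h_K}\int_e|\bv-\bv(z)|^2
\le C\big(\sigma\|\nabla\bv\|_{0,K}^2
+R_z^{-2}\|\bv-\bv(z)\|_{0,K\cap\Sigma_z}^2\big).
\end{equation}
Insert \eqref{eq:base} and \eqref{eq:tip} in \eqref{eq:Pi1}, sum over $K$, and
use \eqref{eq:good}.
\end{proof}

For $\bw\in\Q_h$ we define $(\bu_h(\bw),p_H(\bw))$, $S_h\bw$ and $j_h(\bw)$ by
using $\V_h\times M_H$ in \eqref{eq:state}. We define $(\bphi_h^\bg,r_H^\bg)$
from \eqref{eq:adj} in the same way. The method of \cite{GS} computes the
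minimizer $\by_h$ of $j_h$ over $\Q^h_{ad}$, its state $(\bu_h,p_H)$, and the
adjoint state $(\bphi_h,r_H)$ belonging to $\bg=\bu_h-\bu_d$. The optimality
condition is
\begin{equation}\label{eq:VIh}
\rho\,a(\by_h,\bw-\by_h)+(\bu_h-\bu_d,S_h(\bw-\by_h))\ge0
\qquad\forall\bw\in\Q^h_{ad}.
\end{equation}
The field $S_h\bw$ has least energy among the discretely solenoidal fields in
$\bw+\V_h$. Thus \eqref{eq:infsup} implies
\begin{equation}\label{eq:Sh}
\|\nabla S_h\bw\|\le C\sigma^{1/2}\|\nabla\bw\|\qquad\forall\bw\in\Q_h.
\end{equation}

\subsection{A divergence equation with control of point values}
Point values are not bounded on $H^1$, so an arbitrary right inverse of the
divergence need not satisfy \eqref{eq:good}. We split the datum into local
pieces of mean zero, a familiar device (compare \cite{DRS}), and make each local
solution vanish at one selected point.

We use the following property of the Bogovski\u\i\ operator \cite{CM}. Let $G$
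be a bounded convex domain, and let $q\in H^{1/4}(\R^2)$ have support in $\bar G$
and integral zero. Then $q=\dv\bv$ for a field $\bv$ supported in $\bar G$ with
$\|\bv\|_{5/4,\R^2}\le C_G\|q\|_{1/4,\R^2}$. Recall that $H^{1/4}(\R^2)$
contains the zero extensions of smooth functions on closed polygons, and that
$H^{5/4}(\R^2)\subset C^{0,1/4}(\R^2)$.

\begin{lemma}\label{lem:div}
Consider a finite family of sets $\Sigma\subset\bar\Omega$, each a disc or a
sector of opening in $[\gamma,\pi]$, such that almost every point lies in at most
five of them. For each $q$ in a dense subspace of $L^2(\Omega)$ there is
$\bv\in\V\cap\mathbf C(\bar\Omega)$ with $\dv\bv=q$ and
\[
\|\nabla\bv\|^2+\sum_\Sigma R_\Sigma^{-2}\|\bv-\bv(z_\Sigma)\|_{0,\Sigma}^2
\le C_\gamma\|q\|^2 .
\]
\end{lemma}
\begin{proof}
\textit{Construction.} Fix a triangulation $\cD_0$ of $\Omega$, and let $\cD_l$
consist of the open triangles of its $l$-th uniform refinement. Let $q$ be
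piecewise constant on some $\cD_l$. Its Haar expansion
$q=q_*+\sum_l\sum_{D\in\cD_l}q_D$ is finite and orthogonal. Here $q_*$ is
piecewise constant on $\cD_0$, while $q_D$ vanishes outside $D$, has mean zero,
and is constant on the four children of $D$. Put $\alpha_D=\|q_D\|$.

Among the sets $\Sigma$ with centre in $D$, choose one of largest radius and call
its centre $z_D$. If there is none, take any $z_D\in D$. For $D\in\cD_l$ there is
a field $\bv_D$ supported in $\bar D$ with $\dv\bv_D=q_D$, $\bv_D(z_D)=\bo$ and
\begin{equation}\label{eq:vD}
2^l\|\bv_D\|+2^{-l/4}|\bv_D|_{5/4,\R^2}+2^{-l/4}|\bv_D|_{C^{0,1/4}}\le C\alpha_D .
\end{equation}
To see this, we may assume $l=0$ by scaling. Let $\tilde\bv$ be the
Bogovski\u\i\ solution and $d=\operatorname{dist}(z_D,\partial D)$. Then
$|\tilde\bv(z_D)|\le Cd^{1/4}\alpha_D$. Fix a smooth matrix field $\Theta$
supported in the unit disc, with divergence free columns and $\Theta(0)=I$. The
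$H^{5/4}$ norm of $\Theta(\cdot/d)$ is at most $Cd^{-1/4}$. So
$\bv_D=\tilde\bv-\Theta((\cdot-z_D)/d)\tilde\bv(z_D)$ has the required
properties.

The space $\V$ contains a smooth field with nonzero flux through $\Gamma_N$.
Combining it with the Bogovski\u\i\ operator on $\Omega$, we find $\bv_*\in\V$
with $\dv\bv_*=q_*$ and $\|\bv_*\|_{5/4,\Omega}\le C\|q_*\|$. Set
$\bv_l=\sum_{D\in\cD_l}\bv_D$ and $\bv=\bv_*+\sum_l\bv_l$.

\textit{Energy.} Put $A_l^2=\sum_{D\in\cD_l}\alpha_D^2$. At most two triangles of
$\cD_l$ contribute to the Slobodeckij integrand at a given pair of points. Hence
\begin{equation}\label{eq:vl}
2^l\|\bv_l\|+2^{-l/4}|\bv_l|_{5/4,\R^2}\le CA_l .
\end{equation}
By interpolation, $|\bv_l|_{3/4,\R^2}\le C2^{-l/4}A_l$. For $i\le l$ we obtain
\[
|a(\bv_i,\bv_l)|\le C|\bv_i|_{5/4,\R^2}|\bv_l|_{3/4,\R^2}\le C2^{(i-l)/4}A_iA_l,
\]
and therefore $\|\nabla\bv\|\le C\|q\|$.

\textit{Point values.} Let $\Lambda_\Sigma\bw=(\bw-P_\Sigma\bw)(z_\Sigma)$, where
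$P_\Sigma$ is the $L^2(\Sigma)$ projection onto affine fields. Write
$R=R_\Sigma$ and $z=z_\Sigma$. Scaling and the Sobolev and Poincar\'e
inequalities give
\begin{gather*}
|\Lambda_\Sigma\bw|\le CR^{1/4}|\bw|_{5/4,\Sigma},\qquad
|\Lambda_\Sigma\bw|\le|\bw(z)|+CR^{-1}\|\bw\|_{0,\Sigma},\\
R^{-1}\|\bw-\bw(z)\|_{0,\Sigma}\le C(|\Lambda_\Sigma\bw|+\|\nabla\bw\|_{0,\Sigma}).
\end{gather*}
By the third bound it suffices to estimate $\sum_\Sigma|\Lambda_\Sigma\bv|^2$.
Apply the first bound to $\bv_*$ and to the $\bv_l$ with $2^lR<1$, and the second
to the other $\bv_l$. The Cauchy--Schwarz inequality and two geometric series
give
\[
|\Lambda_\Sigma\bv|^2\le C|\bv_*|_{5/4,\Sigma}^2
+C\sum_l\big(2^{-l/2}|\bv_l|_{5/4,\Sigma}^2+4^l\|\bv_l\|_{0,\Sigma}^2\big)
+C\Big(\sum_{2^lR\ge1}|\bv_l(z)|\Big)^2 .
\]
By the bounded overlap and \eqref{eq:vl}, the first two terms sum over $\Sigma$
to at most $C\|q\|^2$.

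For the last term let $d_0=\operatorname{diam}\Omega$. A comparison of areas
yields a constant $N_0$ with the following property: for any $\varrho>0$, at most
$N_0$ sets of radius at least $\varrho$ have their centres within $d_0\varrho$ of
a given point. Now $\bv_l(z)=\bo$ unless $z$ lies in some $D\in\cD_l$. In that
case \eqref{eq:vD} gives
\[
|\bv_l(z)|\le C\alpha_D(2^l|z-z_D|)^{1/4},\qquad 2^l|z-z_D|\le d_0 .
\]
If $2^lR\ge1$, then $z_D$ is the centre of a set of radius at least $R$ and lies
within $d_0R$ of $z$. So $z_D$ takes at most $N_0$ values as $l$ varies. For each
value, the numbers $(2^l|z-z_D|)^{1/2}$ belong to a geometric sequence bounded by
$d_0^{1/2}$. Consequently
\[
\Big(\sum_{2^lR\ge1}|\bv_l(z)|\Big)^2
\le C\sum_{2^lR\ge1}\ \sum_{D\in\cD_l,\ z\in D}\alpha_D^2 .
\]
Each $D$ occurs on the right for at most $N_0$ sets $\Sigma$. Summation over
$\Sigma$ finishes the proof.
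\end{proof}

\section{Error Analysis}\label{sec:err}
Throughout this section \eqref{eq:R} and \eqref{eq:mesh} hold, and
$\eta=\min\{1,h\sigma^{1/2}\}$.

\begin{lemma}[\bf Error in the Stokes problem]\label{lem:stokes}
Let $\bw\in\Q\cap\HH^2(\Omega)$ have state
$(\bv,q)\in\HH^2(\Omega)\times H^1(\Omega)$, and let $\bw_h\in\Q_h$ have discrete
state $(\bv_h,q_H)$. Then
\begin{equation}\label{eq:fwd}
\|\nabla(\bv-\bv_h)\|+\sigma^{-1/2}\|q-q_H\|\le
Ch(|\bv|_{2,\Omega}+|q|_{1,\Omega})+C\sigma^{1/2}\|\nabla(\Pi\bw-\bw_h)\| .
\end{equation}
Moreover,
\begin{equation}\label{eq:SSh}
\|(S-S_h)\bw_h\|\le Ch\sigma^{1/2}\|\nabla\bw_h\|\qquad\forall\bw_h\in\Q_h.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar q\in M_H$ be the elementwise mean of $q$, so that
$\|q-\bar q\|\le Ch|q|_{1,\Omega}$. For $\be\in\V_h$,
\begin{equation}\label{eq:gal}
b(\be,q_H-\bar q)=a(\bv-\bv_h,\be)+b(\be,q-\bar q).
\end{equation}
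If $\bw_h=\Pi\bw$, then $\be=\Pi\bv-\bv_h$ lies in $\V_h$ and is discretely
solenoidal. The velocity estimate then follows from \eqref{eq:gal} and
\eqref{eq:Pi2}. For other $\bw_h$ use linearity and \eqref{eq:Sh}. The pressure
estimate follows from \eqref{eq:gal} and \eqref{eq:infsup}.

Subtracting from \eqref{eq:dual} its discrete counterpart gives
\begin{equation}\label{eq:dual2}
(\bg,(S-S_h)\bw_h)=-a(\bw_h,\bphi^\bg-\bphi^\bg_h)+b(\bw_h,r^\bg-r^\bg_H).
\end{equation}
The pair $(\bphi^\bg,-r^\bg)$ is the state of the zero control with force $\bg$.
Hence \eqref{eq:fwd} and \eqref{eq:R} imply \eqref{eq:SSh}.
\end{proof}

\begin{theorem}[\bf Error estimates of control, velocity and pressure]
\label{thm:upper}
Suppose that
$M:=\|\by\|_{2,\Omega}+\|\bu\|_{2,\Omega}+\|p\|_{1,\Omega}+\|\bu_d\|$ is finite.
Then
\begin{align*}
\|\nabla(\by-\by_h)\|+\|\bu-\bu_h\|&\le C\eta M,&
\|\nabla(\bu-\bu_h)\|&\le C\eta\sigma^{1/2}M,\\
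\|\nabla(\bphi-\bphi_h)\|+\|r-r_H\|&\le Ch\sigma^{1/2}M,&
\|p-p_H\|&\le C\eta\sigma M .
\end{align*}
\end{theorem}
\begin{proof}
We begin with the estimate of \cite{DH}, used in \cite[Lemma 4.2]{GS}, and
include a proof to show that it does not involve $\sigma$. Variations in
$\HH^1_0(\Omega)$ show that $\by$ is harmonic. By \eqref{eq:dual} and Green's
formula, $j'(\by)\bw=\int_{\Gamma_C}\bm\mu\cdot\bw$, where
$\bm\mu=\rho\partial_\bn\by-\partial_\bn\bphi-r\bn$. Let $\mu,y$ be corresponding
components of $\bm\mu,\by$, and let $y'$ be the tangential derivative. By
\eqref{eq:VI}, $\mu$ vanishes where $y$ is strictly between its bounds.
Elsewhere $y'=0$ almost everywhere. Thus $\mu y'=0$, and on each fine edge
$E\subset\bar\Gamma_C$,
\[
\|\mu\|_{L^1(E)}\|y'\|_{L^1(E)}
\le\int_E\!\int_E|\mu(s)-\mu(t)|\,|y'(s)-y'(t)|\,ds\,dt
\le|E|^2|\mu|_{1/2,E}|y'|_{1/2,E}.
\]
Since $|\mathcal J_hy-y|\le\|y'\|_{L^1(E)}$ on $E$, summation and the trace
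theorem give
\begin{equation}\label{eq:DH}
|j'(\by)(\mathcal J_h\by-\by)|\le Ch^2M^2 .
\end{equation}

Put $\be=\by_h-\mathcal J_h\by$ and $\tilde\bu_h=\bu_h(\mathcal J_h\by)$, so that
$\bu_h=\tilde\bu_h+S_h\be$. By \eqref{eq:fwd}, \eqref{eq:lag} and \eqref{eq:Pi2},
$\|\bu-\tilde\bu_h\|\le Ch\sigma^{1/2}M$. Taking $\bw=\mathcal J_h\by$ in
\eqref{eq:VIh} yields
\[
\rho\|\nabla\be\|^2+\|S_h\be\|^2\le\rho\,a(\by-\mathcal J_h\by,\be)
+(\bu-\tilde\bu_h,S_h\be)+(\bu-\bu_d,(S-S_h)\be)-j'(\by)\be .
\]
By \eqref{eq:VI}, $-j'(\by)\be\le j'(\by)(\mathcal J_h\by-\by)$. So
\eqref{eq:DH}, \eqref{eq:SSh} and Young's inequality give
$\|\nabla\be\|+\|S_h\be\|\le Ch\sigma^{1/2}M$. Also
$j_h(\by_h)\le j_h(\bo)\le CM^2$. These two bounds prove the first estimate.

The velocity and pressure estimates follow from \eqref{eq:fwd} with $\bw=\by$ and
$\bw_h=\by_h$. For the adjoint state, insert $(\bphi^\bg,r^\bg)$ with
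$\bg=\bu_h-\bu_d$. Its distance from $(\bphi,r)$ is at most $C\|\bu-\bu_h\|$. By
\eqref{eq:fwd} and \eqref{eq:R}, its distance from $(\bphi_h,r_H)$ is at most
$Ch\sigma^{1/2}M$.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:ex}
We now work in the geometry \eqref{eq:square}, with $\bff=\bo$ and any $\rho>0$.
We assume that the first component of $\by_b$ is positive, so that some inflow is
admissible.

Let $1/L\ge2$ and $J=1/(2k)$ be integers with $\sigma:=L/k\ge8$. Put $s_j=2jk$,
$c_i=(i+\frac12)L$ and $\Omega_i=(iL,(i+1)L)\times(0,1)$. The lines $x_1=iL$ and
$x_2=s_j$ divide $\Omega$ into rectangles. Cut each rectangle along its diagonal
of positive slope. For $1\le j\le J$, let $K_j$ be the triangle with vertices
$(0,s_{j-1})$, $(0,s_j)$, $(L,s_j)$. Join these three vertices to the point
$(k,s_j-k)$. This splits $K_j$ into a right isosceles triangle $T_j$ and two thin
triangles $K_j^\pm$, see Figure \ref{fig}. The resulting mesh is $\cT_H$.

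Its largest angle is $\frac{3\pi}4+\arctan\frac1{\sigma-1}<\frac{5\pi}6$. Thus
\eqref{eq:mesh} holds with $\theta=5\pi/6$ and this $\sigma$, and $L/2\le h\le L$.
The fine triangles outside the $T_j$ have area $\simeq kL$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
\fill[black!15] (0,-1)--(1,0)--(0,1)--cycle;
\draw[thick] (0,-1) rectangle (9,1);
\draw[thick] (0,-1)--(9,1) (0,-1)--(1,0)--(0,1) (1,0)--(9,1);
\foreach \x/\y in {0/-1,0.5/-0.5,1/0,0.5/0.5,0/1,0/0,4.5/1}
  \fill (\x,\y) circle (1.5pt);
\node[left] at (0,-1){$P_0$};\node[right] at (0.5,-0.55){$P_1$};
\node[above] at (1.15,0.02){$P_2$};\node[right] at (0.48,0.68){$P_3$};
\node[left] at (0,1){$P_4$};\node[left] at (0,0){$m_j$};
\node[above] at (4.5,1){$n_j$};\node at (0.42,0){$T_j$};
\node at (2.5,0.6){$K_j^+$};\node at (2.1,-0.2){$K_j^-$};
\end{tikzpicture}
\caption{A rectangle of size $L\times2k$ whose left side lies on $\Gamma_C$.}
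\label{fig}
\end{figure}

Let $\chi(x_2)=x_2(1-x_2)$. Both of our targets have the form
\[
\bu_d=\nabla\psi,\qquad\psi=\omega(x_1)\chi(x_2)\in H^1_0(\Omega).
\]
Since $(\nabla\psi,S\bw)=0$ for every $\bw\in\Q$, the exact solution is
\[
\by=\bu=\bphi=\bo,\qquad p=0,\qquad r=\psi .
\]
Gradient data are a standard test of pressure robustness; for distributed control
see Merdon and Wollner \cite{MW}.

\begin{example}\label{ex1}
Let $\omega(x_1)=\min\{L^{-1/2}x_1,\ L^{1/2}(1-x_1)/(1-L)\}$, and put
$\lambda=1$. The target depends on $L$, but $\|\bu_d\|+\|r\|_{1,\Omega}\le C$.
\end{example}

\begin{example}\label{ex2}
Let $\omega(x_1)=x_1(1-x_1)$, and put $\lambda=L^{1/2}$. The target is a fixed
cubic polynomial. In this example we require $\sigma\ge1/L$.
\end{example}

In both examples $M\le C$, and the right hand sides of
\cite[Theorems 4.3--4.5]{GS} with $\delta=\frac12$ are $O(h)$.

\begin{theorem}[\bf Lower bounds for control, velocity and pressure]
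\label{thm:lower}
There are $L_0,\sigma_0,c>0$ such that, for $L\le L_0$ and $\sigma\ge\sigma_0$,
the errors in Examples \ref{ex1} and \ref{ex2} satisfy
\[
\|\nabla(\by-\by_h)\|\ge\frac{c\lambda\eta^2}{h\sigma^{1/2}},\qquad
\|\nabla(\bu-\bu_h)\|\ge\frac{c\lambda\eta^2}{h},\qquad
\|p-p_H\|\ge\frac{c\lambda\eta^3}{h^2},
\]
where $\eta=\min\{1,h\sigma^{1/2}\}$.
\end{theorem}
\begin{proof}
For $\bv=(v_1,v_2)\in\X_h$ define
\[
d_i(\bv)=2k\sum_{j=1}^J\chi(s_j)\Big(v_1(c_i,s_j)
-\frac{v_1(iL,s_j)+v_1((i+1)L,s_j)}2\Big).
\]
This is a weighted excess flow through the middle of the column $\Omega_i$. Each
bracket is at most $C\sigma^{1/2}$ times the $L^2$ norm of $\nabla\bv$ on an
adjacent rectangle. Hence
\begin{equation}\label{eq:d}
|d_i(\bv)|\le CL^{1/2}\|\nabla\bv\|_{0,\Omega_i}.
\end{equation}
Let $\varphi_j$ be the hat function of $\cT_h$ at $m_j=(0,s_j-k)$. It is supported
in $T_j$. Our test control is
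\[
\bw^*=\sum_{j=1}^J\chi(s_j)(\varphi_j,0)\in\Q_h,\qquad
\|\nabla\bw^*\|^2\le C/k=C\sigma/L .
\]
Subsection \ref{sec:local} proves two facts. By Lemma \ref{lem:jet},
$d_0(S_h\bw^*)\ge c\sigma$. By Lemma \ref{lem:target}, every $\bv=S_h\bw$ with
$\bw\in\Q_h$ satisfies
\begin{equation}\label{eq:target}
\big|(\bu_d,\bv)-\tfrac12\lambda L^{1/2}d_0(\bv)\big|
\le C\lambda L\,(L^{1/2}+\sigma^{-1/2})\|\nabla\bv\| .
\end{equation}
By \eqref{eq:Sh}, $\|\nabla S_h\bw^*\|\le C\sigma L^{-1/2}$. For small $L_0$ and
large $\sigma_0$, these facts and \eqref{eq:d} give
\begin{equation}\label{eq:two}
(\bu_d,S_h\bw^*)\ge c\lambda\sigma L^{1/2},\qquad
(\bu_d,\bu_h)\le C\lambda L\|\nabla\bu_h\| .
\end{equation}
By \eqref{eq:SSh}, $\|S_h\bw^*\|^2\le C(1+L^2\sigma)\sigma/L$. For $\tau>0$ it
follows that
\[
j_h(\tau\bw^*)-j_h(\bo)\le C\tau^2(1+L^2\sigma)\sigma/L-c\tau\lambda\sigma L^{1/2}.
\]
Take $\tau=\tau_0\lambda L^{3/2}/(1+L^2\sigma)$ with a small fixed $\tau_0>0$.
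Then $\tau\bw^*\in\Q^h_{ad}$, and the right hand side is at most
$-c\lambda^2\eta^2$. Since $j_h(\by_h)\le j_h(\tau\bw^*)$, we obtain
\begin{equation}\label{eq:key}
\tfrac\rho2\|\nabla\by_h\|^2+c\lambda^2\eta^2\le(\bu_d,\bu_h)
\le C\lambda L\|\nabla\bu_h\| .
\end{equation}
This is the velocity bound. The control bound follows from it by \eqref{eq:Sh}.

The left hand side of \eqref{eq:key} is at least $c\lambda\eta\|\nabla\by_h\|$,
so $\|\nabla\by_h\|\le C(L/\eta)\|\nabla\bu_h\|$. Testing the discrete state
equation with $\bu_h-\by_h$ gives
\[
\|\nabla\bu_h\|^2=a(\bu_h,\by_h)+b(\by_h,p_H)
\le C\frac L\eta\|\nabla\bu_h\|\big(\|\nabla\bu_h\|+\|p_H\|\big).
\]
The factor $L/\eta\le L+2\sigma^{-1/2}$ is small. Hence
$\|p_H\|\ge c(\eta/L)\|\nabla\bu_h\|$, which is the pressure bound.
\end{proof}

\begin{corollary}[\bf Worst case errors]\label{cor:sharp}
In the geometry \eqref{eq:square}, with $\by_b$ as above, fix
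$\theta\in[5\pi/6,\pi)$. Let $E_y,E_u,E_p$ be the suprema of the three errors in
\eqref{eq:three} over all data with $M\le1$ and all meshes with angles at most
$\theta$, size at most $\bar h$ and aspect ratios at most $\bar\sigma$. For small
$\bar h$ and large $\bar\sigma$,
\[
E_y\simeq\bar\eta,\qquad E_u\simeq\bar\eta\,\bar\sigma^{1/2},\qquad
E_p\simeq\bar\eta\,\bar\sigma,\qquad\text{where }
\bar\eta=\min\{1,\bar h\bar\sigma^{1/2}\}.
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds. For the lower bounds take
$1/L=\lceil\max\{1/\bar h,\bar\sigma^{1/2}\}\rceil$ and an even integer
$\sigma\in[\bar\sigma/2,\bar\sigma]$. Then $\eta=h\sigma^{1/2}\simeq\bar\eta$.
Apply Theorem \ref{thm:lower} to Example \ref{ex1}. Multiplying its target by a
fixed positive constant, so that $M\le1$, only changes the constants in
\eqref{eq:two}.
\end{proof}

\begin{corollary}[\bf Divergence for polynomial data]\label{cor:blow}
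Let $\bu_d=\nabla\big(x_1(1-x_1)x_2(1-x_2)\big)$, so that $\by=\bu=\bo$ and
$p=0$. On the above meshes with $\sigma=2L^{-2}$ and $L$ small,
\[
\|\nabla\bu_h\|\ge ch^{-1/2},\qquad\|p_H\|\ge ch^{-3/2}.
\]
Already for $\sigma=2/L$ we have $\|p_H\|\ge c$, so the pressure does not converge.
\end{corollary}
\begin{proof}
Use Example \ref{ex2}, where $\lambda\simeq h^{1/2}$. In the first case
$\eta\simeq1$, and in the second $\eta\simeq h^{1/2}$.
\end{proof}

\begin{remark}[\bf Comparison with the uncontrolled problem]
Take the force $\nabla\psi$ and the zero control on the meshes of Theorem
\ref{thm:lower}. By \eqref{eq:fwd}, the energy error of the velocity is $O(h)$
for every $\sigma$. By \eqref{eq:dual2} with $\bw_h=\bw^*$ and \eqref{eq:two},
the pressure error is at least $c\lambda h\sigma^{1/2}-Ch$. So the worst case
orders for velocity and pressure are $h$ and $h\sigma^{1/2}$. For
$\sigma\le h^{-2}$, optimizing over the boundary data multiplies both by $\sigma$.
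\end{remark}

\begin{remark}
We do not claim that the bounds of Theorem \ref{thm:upper} for $\|\bu-\bu_h\|$
and for the adjoint variables are sharp. The examples use obtuse triangles, and
do not decide what happens on non-obtuse meshes.
\end{remark}

\subsection{Some local estimates on the stretched mesh}\label{sec:local}
The first lemma shows how the divergence constraint on $T_j$ is linked to the
velocity at the distant node $n_j=(L/2,s_j)$. In coordinates centred at $m_j$,
the fine nodes on the two legs of $T_j$ are
\[
P_0=(0,-k),\quad P_1=(\tfrac k2,-\tfrac k2),\quad P_2=(k,0),\quad
P_3=(\tfrac k2,\tfrac k2),\quad P_4=(0,k).
\]
Define $\bzeta_j\in\V_h$ by $\bzeta_j(P_1)=(\frac32,-\frac12)$,
$\bzeta_j(P_2)=(2,0)$, $\bzeta_j(P_3)=(\frac32,\frac12)$, and $\bzeta_j=\bo$ at
all other nodes. It vanishes outside the interior of $K_j$.

\begin{lemma}\label{lem:cell}
We have $\int_{T_j}\dv\bzeta_j=3k$ and $\int_{K_j^\pm}\dv\bzeta_j=O(k)$. If
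$\bv\in\V_h$ is discretely solenoidal, then
\[
a(\bv,\bzeta_j)=-2v_1(n_j)+O\big(\sigma^{-1/2}\|\nabla\bv\|_{0,K_j}\big).
\]
\end{lemma}
\begin{proof}
If $\bw\in\X_h$ vanishes on $\Gamma_C$, its flux through the legs of $T_j$ is
\begin{equation}\label{eq:fluxT}
\int_{T_j}\dv\bw=\frac k2\big[(1,-1)\cdot\bw(P_1)+(1,0)\cdot\bw(P_2)
+(1,1)\cdot\bw(P_3)\big].
\end{equation}
For $\bw=\bzeta_j$ this equals $3k$. The flux of $\bzeta_j$ through each leg is
$O(k)$, and its flux through the edge between $K_j^+$ and $K_j^-$ has modulus
$k/2$. This proves the first sentence.

Put $\bg=2\bv(n_j)/L$ and $\bw=\bv-x_1\bg$. The vector $\bg$ equals
$\partial_1\bv$ on the fine triangle $P_3P_4n_j$. Hence
$\|\nabla\bw\|_{0,K_j}\le C\|\nabla\bv\|_{0,K_j}$. Also
$a(\bv,\bzeta_j)=a(\bw,\bzeta_j)$, because $x_1\bg$ is affine. The field $\bw$
vanishes at $P_0,m_j,P_4,n_j$. Every other node of $K_j$, except $(L,s_j)$, is
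joined to one of these by at most two edges of length $k/\sqrt2$ that belong to
fine triangles of area $\simeq kL$. At all those nodes, therefore,
$\bw=O(\sigma^{-1/2}\|\nabla\bv\|_{0,K_j})$.

On a fine triangle $F$ we use the cotangent formula
\[
\int_F\nabla\bw:\nabla\bzeta_j=\frac12\sum_{E\subset\partial F}
\cot\alpha_E\ \delta_E\bw\cdot\delta_E\bzeta_j .
\]
Here $\alpha_E$ is the angle opposite to $E$, and $\delta_E$ is the difference
along $E$. The smallest angle of $K_j^\pm$, and of each of their children, has
cotangent $\sigma+O(1)$. All other cotangents are bounded. Among the edges
opposite to these small angles, $\delta_E\bzeta_j$ is nonzero only on the four
edges $P_{l-1}P_l$. Up to $O(\sigma^{-1/2}\|\nabla\bv\|_{0,K_j})$, the quantity
$a(\bw,\bzeta_j)$ thus equals
\begin{multline*}
\frac\sigma2\sum_{l=1}^4\big(\bw(P_l)-\bw(P_{l-1})\big)\cdot
\big(\bzeta_j(P_l)-\bzeta_j(P_{l-1})\big)\\
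=\frac\sigma2\sum_{l=1}^3\bw(P_l)\cdot
\big(2\bzeta_j(P_l)-\bzeta_j(P_{l-1})-\bzeta_j(P_{l+1})\big).
\end{multline*}
The three second differences are $(1,-1)$, $(1,0)$ and $(1,1)$. By
\eqref{eq:fluxT}, the last expression is
$\frac\sigma k\int_{T_j}\dv\bw=-\frac\sigma k\,g_1k^2=-2v_1(n_j)$.
\end{proof}

We need one more test field for each column. Let $\bt_i\in\V_h$ take the value
$\chi(x_2)(1,\kappa_E)$ at the midpoint of each coarse edge $E\subset\bar\Omega_i$
of length greater than $L/2$, where $\kappa_E$ is the slope of $E$. Let it vanish
at all other nodes. This field is tangent to every coarse edge, so it is
discretely solenoidal. It vanishes on the $T_j$. Since $0\le\kappa_E\le2/\sigma$,
its difference along the short edge of any thin fine triangle is $O(1/\sigma)$.
Hence $|\nabla\bt_i|\le C/L$, and
\begin{equation}\label{eq:t}
\|\nabla\bt_i\|\le CL^{-1/2},\qquad d_i(\bt_i)=2k\sum_j\chi(s_j)^2\ge c .
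\end{equation}

\begin{lemma}[\bf Amplification in the first column]\label{lem:jet}
If $L$ is small and $\sigma$ is large, then $d_0(S_h\bw^*)\ge c\sigma$.
\end{lemma}
\begin{proof}
Let $(\bxi,\pi_H)\in\V_h\times M_H$, with $\bxi$ discretely solenoidal, solve
\begin{equation}\label{eq:xi}
a(\bv,\bxi)+(\pi_H,\dv\bv)=d_0(\bv)\qquad\forall\bv\in\V_h .
\end{equation}
Test with $\bxi$ and with $\bt_0$. From \eqref{eq:d}, \eqref{eq:t} and
\eqref{eq:infsup} we get
\begin{equation}\label{eq:xi2}
cL\le d_0(\bxi)=\|\nabla\bxi\|^2\le CL,\qquad\|\pi_H\|\le C(\sigma L)^{1/2}.
\end{equation}
In particular $N:=\|\nabla\bxi\|_{L^1(\Omega_0)}\le CL$. The divergence of $\bxi$
has mean zero on each rectangle, and $\bxi=\bo$ on $\Gamma_C$. Therefore
\[
\int_0^1\chi\,\xi_1(L,\cdot)=\int_{\Omega_0}\chi\,\dv\bxi+\int_{\Omega_0}\chi'\xi_2
=O(kN+LN).
\]
Replacing the left hand side by its Riemann sum at the points $s_j$ causes an
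error of at most $2k\int_0^1|(\chi\xi_1(L,\cdot))'|\le CkN/L$. It follows that
\[
2k\sum_j\chi(s_j)\xi_1(n_j)=d_0(\bxi)+O(L^2+k).
\]

Now let $\bzeta=\sum_j\chi(s_j)\bzeta_j$, and let $\pi_j$ be the value of $\pi_H$
on $T_j$. By \eqref{eq:xi2} and the Cauchy--Schwarz inequality,
\[
\sigma^{-1/2}\sum_j\|\nabla\bxi\|_{0,K_j}\le C,\qquad
k\sum_{j,\pm}\big|\pi_H|_{K_j^\pm}\big|\le\frac CL\|\pi_H\|_{L^1(\Omega_0)}
\le C\sigma^{1/2}.
\]
So Lemma \ref{lem:cell} gives
\[
a(\bzeta,\bxi)=-\frac{d_0(\bxi)}k+O(1+\sigma L),\qquad
(\pi_H,\dv\bzeta)=3k\sum_j\chi(s_j)\pi_j+O(\sigma^{1/2}).
\]
By \eqref{eq:xi}, these two quantities add up to $d_0(\bzeta)=0$.

Finally, test \eqref{eq:xi} with $S_h\bw^*-\bw^*$. We have $a(S_h\bw^*,\bxi)=0$,
$d_0(\bw^*)=0$ and $\int_{T_j}\partial_1\varphi_j=-k$. Moreover
$|a(\bw^*,\bxi)|\le C\sigma^{1/2}$. Hence
\[
d_0(S_h\bw^*)=k\sum_j\chi(s_j)\pi_j-a(\bw^*,\bxi)
=\frac{d_0(\bxi)}{3k}+O(\sigma^{1/2}+\sigma L).
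\]
The first term is at least $c\sigma$ by \eqref{eq:xi2}.
\end{proof}

\begin{lemma}[\bf The remaining columns]\label{lem:reg}
Let $\bv=S_h\bw$ with $\bw\in\Q_h$, and let $i\ge1$. Then
$|d_i(\bv)|\le CL^{1/2}(L+\sigma^{-1})\|\nabla\bv\|_{0,\Omega_i}$.
\end{lemma}
\begin{proof}
The fine mesh in $\Omega_i$ is uniform. For $l=0,1,2$ and $0\le\nu\le2J$, write
$(U^l_\nu,W^l_\nu)=\bv(iL+lL/2,\nu k)$. Put $\chi_\nu=\chi(\nu k)$,
$D_\nu=2U^1_\nu-U^0_\nu-U^2_\nu$ and $N=\|\nabla\bv\|_{L^1(\Omega_i)}$. The moduli
of the differences of $\bv$ along horizontal fine edges sum to at most $CN/k$.
Those along vertical fine edges sum to at most $CN/L$.

The stiffness matrix is the five point stencil with horizontal weight $2/\sigma$
and vertical weight $\sigma/2$. The value of $\bt_i$ at $(c_i,\nu k)$ is
$\chi_\nu(1,0)$ for even $\nu$ and $\chi_\nu(1,2/\sigma)$ for odd $\nu$. So the
identity $a(\bv,\bt_i)=0$ reads
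\begin{multline}\label{eq:stencil}
0=\frac2\sigma\sum_\nu\chi_\nu D_\nu
+\frac\sigma2\sum_\nu(\chi_{\nu+1}-\chi_\nu)(U^1_{\nu+1}-U^1_\nu)\\
+\frac4{\sigma^2}\sum_{\nu\text{ odd}}\chi_\nu(2W^1_\nu-W^0_\nu-W^2_\nu)
+\sum_{\nu\text{ odd}}\chi_\nu(2W^1_\nu-W^1_{\nu-1}-W^1_{\nu+1}).
\end{multline}
The second term is $O(N)$ and the third is $O(N/(\sigma L))$.

For odd $\nu$, consider the rectangle centred at $(c_i,\nu k)$. The upward flux
through its diagonal is
\[
\tfrac L4(W^0_{\nu-1}+2W^1_\nu+W^2_{\nu+1})
-\tfrac k2(U^0_{\nu-1}+2U^1_\nu+U^2_{\nu+1}).
\]
The upward fluxes through its top and bottom are
$\frac L4(W^0+2W^1+W^2)_{\nu\pm1}$. The rightward fluxes through its left and
right sides are $\frac k2(U^l_{\nu-1}+2U^l_\nu+U^l_{\nu+1})$, $l=0,2$. Since
$\bv$ is discretely solenoidal, the diagonal flux equals top minus left, and also
bottom minus right. Adding these two relations gives
\[
2W^1_\nu-W^1_{\nu-1}-W^1_{\nu+1}=\frac2\sigma D_\nu
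+\frac12\big[(W^0-W^2)_{\nu+1}-(W^0-W^2)_{\nu-1}\big]+\varepsilon_\nu .
\]
Here $\sigma\varepsilon_\nu$ is a fixed linear combination of vertical differences
of $U^0$ and $U^2$ in the rectangle, so $\sum|\varepsilon_\nu|\le CN/(\sigma L)$.
Insert this in \eqref{eq:stencil}. After summation by parts, using $\bv=\bo$ on
the walls, the square bracket contributes $O(N)$. Furthermore
$\sum_{\nu\text{ odd}}(\chi_\nu D_\nu-\chi_{\nu-1}D_{\nu-1})=O(N/L)$. We arrive at
\[
\frac6L\,d_i(\bv)=\frac6\sigma\sum_{\nu\text{ even}}\chi_\nu D_\nu
=O\Big(N+\frac N{\sigma L}\Big).
\]
The claim follows from $N\le L^{1/2}\|\nabla\bv\|_{0,\Omega_i}$.
\end{proof}

\begin{lemma}\label{lem:target}
Estimate \eqref{eq:target} holds in Examples \ref{ex1} and \ref{ex2}.
\end{lemma}
\begin{proof}
Put $\ell_i=\int_{\Omega_i}(c_i-x_1)\chi\,\dv\bv$ and
$N_i=\|\nabla\bv\|_{L^1(\Omega_i)}$. In $(\bu_d,\bv)=-(\psi,\dv\bv)$ we may
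subtract the constant $\omega(c_i)\chi(s_j)$ from $\psi$ on each rectangle. With
$\omega''$ taken column by column, this gives
\begin{equation}\label{eq:expand}
(\bu_d,\bv)=\sum_i\omega'(c_i)\ell_i
+O\big((L^2\|\omega''\|_\infty+k\|\omega\|_\infty)\|\nabla\bv\|\big).
\end{equation}
The contribution of $\partial_2v_2$ to $\ell_i$ is
$-\int_{\Omega_i}(c_i-x_1)\chi'v_2$. It is $O(L^2N_i)$, because $c_i-x_1$ has
mean zero. The contribution of $\partial_1v_1$ is $\int_0^1\chi G$, where
\[
G(x_2)=\int_{iL}^{(i+1)L}v_1\,dx_1-\frac L2\big(v_1(iL,x_2)+v_1((i+1)L,x_2)\big).
\]
The Riemann sum $2k\sum_j\chi(s_j)G(s_j)$ equals $\frac L2d_i(\bv)$, and its
error is at most $2k\int_0^1|(\chi G)'|$. The integral of $|\partial_2v_1|$ over
a vertical side of $\Omega_i$ is at most $CN_i/L$, except on $\Gamma_C$, where it
is at most $Ck^{-1/2}\|\nabla\bv\|$. So the error is $O(kN_i)$ for $i\ge1$, and
$O(kN_0+Lk^{1/2}\|\nabla\bv\|)$ for $i=0$. With Lemma \ref{lem:reg} and the
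Cauchy--Schwarz inequality we obtain
\[
\big|\ell_0-\tfrac L2d_0(\bv)\big|\le CL^{3/2}(L+\sigma^{-1/2})\|\nabla\bv\|,
\qquad\sum_{i\ge1}|\ell_i|\le CL(L+\sigma^{-1})\|\nabla\bv\| .
\]

In Example \ref{ex1} we have $\omega'(c_0)=L^{-1/2}$, $\omega''=0$,
$\|\omega\|_\infty=L^{1/2}$, and $|\omega'(c_i)|\le2L^{1/2}$ for $i\ge1$. Thus
\eqref{eq:expand} gives \eqref{eq:target} with $\lambda=1$. In Example \ref{ex2}
we have $\omega'(c_0)=1-L$, $\sigma^{-1}\le L$ and $k\le L^2$. By
\eqref{eq:expand} and \eqref{eq:d},
$(\bu_d,\bv)=\frac L2d_0(\bv)+O(L^2\|\nabla\bv\|)$. This is \eqref{eq:target}
with $\lambda=L^{1/2}$.
\end{proof}

\end{document}
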